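# Hierarchical Matrices Are Near-Optimal in Energy–Delay for Binary Layers with Independent Inputs on a Planar Chip

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine which layers of threshold neurons can be evaluated cheaply on a planar mesh of cores. Input spikes are independent with a fixed rate, each input enters at one core, and the cost of a chip is its energy–delay product. For arbitrary real weights, the least cost over all chips equals the least size of a hierarchically low-rank approximation to the layer's input–output correlation matrix. For $n$ inputs and outputs and error rate $\varepsilon$, this holds up to factors polynomial in $\log n$ and $1/\varepsilon$, and a polynomial change in $\varepsilon$. The proof extracts a hierarchical matrix from an arbitrary nonlinear chip. We also show that, for small error and firing rates bounded away from 0 and 1, the direct Toeplitz mapping has optimal cost up to a constant for almost every member of any family of ternary convolution kernels with a constant entropy per weight.

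## 1 Introduction

Neuromorphic chips such as TrueNorth [2] run binary networks on a planar mesh of cores that exchange spikes. Appuswamy et al. [1] identified a family of *symmetric kernels* whose convolution matrices fit the weight format of these cores, and used it to cut the hardware needed for an image classifier by more than half. They suggested that further savings might come from designing the algorithm and the architecture together. It is natural to ask where this process ends. If a chip may be built specially for one layer, which structure in the layer makes the chip cheap?

Many structured families have been proposed, including Toeplitz-like matrices [3]. When cost is the number of operations in a linear circuit, products of butterfly matrices are universal up to overheads in depth and logarithmic factors [4]. Operation counts, however, ignore the distance that signals travel. Hierarchically low-rank matrices come from the fast multipole method [5, 6] and have been used in networks that solve differential equations [7, 8].

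Lower bounds that account for distance go back to Thompson [9]. They are known for the switching energy of particular functions and classes of functions [10, 11], and for sorting and matrix multiplication on a grid [12]. In particular, Aggarwal, Chandra and Raghavan [11] showed that sparse encodings do not help for transitive functions such as the cyclic shift. The communication bounds for convolution in [13, 14] concern schedules of the standard algorithm. The closest characterization we know is that of Bhatt and Leighton [15], who describe the layout area of a *given graph* by its recursive cuts. Here only the function is given. The circuit, the spike code and the placement are all free.

In this work we characterize the energy–delay cost of every single layer of threshold neurons, for independent inputs that each enter the mesh once. Any chip for such a layer can be replaced by one that multiplies by a single hierarchical matrix and applies thresholds. The cost grows by a factor polynomial in $\log n$ and $1/\varepsilon$, and the error grows from $\varepsilon$ to $O(\varepsilon^c)$ for an absolute $c>0$. For ternary weights, unbiased inputs and firing rates bounded away from 0 and 1, the new error is $O(\varepsilon\log(1/\varepsilon))$.

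Section 2 gives the model and Section 3 the main theorem. Section 4 describes the three steps of the conversion. Section 5 treats convolution, and Section 6 concludes. Proofs are in the appendix.

## 2 Binary layers on a mesh

Fix $p\in(0,1)$. There are $N$ inputs, which spike independently with probability $p$. We shift and scale each input so that it is a two-valued variable $x_j$ with mean 0 and variance 1. A *binary layer* is a map
$$y_i=\operatorname{sign}(\langle W_i,x\rangle-\theta_i),\qquad i=1,\dots,M,$$
where $W_i$ is row $i$ of a real matrix $W$ and $\operatorname{sign}(0)=-1$. The $n=N+M$ inputs and outputs are called *terminals*.

A *chip* has a core at each point of $\mathbb Z^2$, a link between each pair of neighboring cores, and an integer parameter $T\ge1$. It is specified as follows.

1. Each terminal is placed at one core, with at most $T$ terminals per core.
2. There is a finite ordered list of directed *wires*, with at most $T$ on each link. A wire carries one bit, and the value 1 is a *spike*.
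3. The value of a wire is an arbitrary function of the inputs at its source core and of the earlier wires entering that core.
4. Each output $F_i\in\{-1,1\}$ is an arbitrary function of the inputs at its core and of the wires entering that core.

The *energy* $E$ is $n$ plus the expected number of spikes, so a spike pays one unit per hop. The *cost* is $ET$. The *error* is $\frac1M\sum_i\Pr(F_i\ne y_i)$. Let $\operatorname{cost}_\varepsilon(y)$ be the infimum of the cost over chips with error at most $\varepsilon$.

If the wires of a link are time slots, then $ET$ is the energy–delay product. If they are parallel tracks, the spacing of the cores is proportional to $T$, and $ET$ measures the distance traveled by spikes. On fixed hardware running one classification per tick, as in [1], $T$ is bounded and the cost is proportional to the energy.

Area, silence and computation inside a core are free, and the weights may be built into the chip. Randomness does not help: by Markov's inequality it can be fixed while at most tripling the energy and the error.

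Throughout, $C$ denotes a constant that may change from line to line. It depends only on $p$, and on the firing-rate bound $q\in(0,1/2]$ where one is assumed.

## 3 Hierarchical matrices

Index the rows and columns of a real $M\times N$ matrix $A$ by the terminals. For sets $v,w$ of terminals, let $A[v,w]$ be the block with rows in $v$ and columns in $w$, and let $\bar v$ be the complement of $v$. Put
$$r_v(A)=\operatorname{rank}A[v,\bar v]+\operatorname{rank}A[\bar v,v].$$
Note that $r_v(A)\le|v|$.

Consider rooted trees whose leaves are the terminals and whose internal nodes have two to four children. Identify each node with its set of leaves. The *hierarchical size* of $A$ is
$$\operatorname{size}(A)=n+\min_{\text{trees}}\sum_v r_v(A)^2 .$$
Up to a constant, this bounds the number of parameters in a hierarchically semiseparable representation of $A$ [6], with the tree chosen freely.

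The *correlation matrix* of a map $F$ is $J(F)=\mathbb E[F(x)x^t]$. Its rows are the degree-one Chow parameters of the outputs, and they have norm at most 1 by Bessel's inequality. For a layer with weights in $\{-1,0,1\}$ and $p=1/2$, symmetry shows that $J(y)$ is just $W$ with its rows rescaled. Define
$$\operatorname{size}_\varepsilon(J)=\min\{\operatorname{size}(A):\ \|A-J\|_F^2\le\varepsilon M\}.$$

A *hierarchical chip* is a chip of the form built in Section 4.3. It has $T=1$, evaluates one matrix–vector product along a tree, and applies thresholds. Its cost is at most a constant times the number of cores it uses.

**Theorem 3.1.** *There is an absolute constant $c>0$ such that the following holds in the model of Section 2. Let $y$ be any binary layer, let $J=J(y)$, and let $0<\varepsilon<1$.*

1. *We have $\operatorname{size}_{9\varepsilon}(J)\le C\varepsilon^{-2}(\log n)^3\operatorname{cost}_\varepsilon(y)$.*
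2. *Some hierarchical chip with at most $C\varepsilon^{-4}(\log n)^4\operatorname{size}_\varepsilon(J)$ cores computes $y$ with error at most $C\varepsilon^c$.*

**Corollary 3.2.** *Suppose a chip of cost $ET$ computes a binary layer with error at most $\varepsilon\in(0,1/10)$. Then a hierarchical chip with at most $C\varepsilon^{-6}(\log n)^7ET$ cores computes it with error at most $C\varepsilon^c$.*

*If $p=1/2$, the weights are in $\{-1,0,1\}$, and every neuron fires with probability in $[q,1-q]$, then $C\varepsilon^{-4}\log^7(n/\varepsilon)\,ET$ cores suffice for error $C\varepsilon\log(1/\varepsilon)$.*

The original chip pays only for its spikes, while the bound on the new chip counts all its cores. Thus sparse internal codes, unlimited area and hidden nonlinear stages together gain no more than the stated factors.

**Example 1.** Let $y$ be a one-channel convolution with the all-one $l\times l$ kernel and a common threshold. Cut the image into $g\times g$ blocks, with $g=\max(1,\lfloor\varepsilon l/C\rfloor)$. Give all outputs of a block the same window, rounded to whole blocks. This changes $O(gl)$ entries in each row of $J$, each by at most $1/l$, and changes nothing if $g=1$. A subset of one block now has $r_v\le2$, and a square of $k\times k$ blocks has $r_v=O(k/\varepsilon)$. A quadtree gives $\operatorname{size}_\varepsilon(J)=O(\varepsilon^{-2}n\log n)$ for every $l$.

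**Example 2.** Let $W$ be the $N\times N$ Walsh–Hadamard matrix, with $\theta=0$ and $p=1/2$. Then $J=\kappa V$, where $V=W/\sqrt N$ is orthogonal and $\kappa\ge1/\sqrt2$ by Khintchine's inequality. A chip $F$ with error $\varepsilon$ has $\langle V,J(F)\rangle\ge(\kappa-2\sqrt\varepsilon)N$. Proposition 5.1 below then gives $\operatorname{cost}_\varepsilon(y)=\Omega(N^2)$ for a small constant $\varepsilon$, although $O(N\log N)$ additions compute $Wx$.

## 4 Converting a chip

### 4.1 Weights

The main step applies to every chip, whatever function it computes.

**Theorem 4.1.** *Let a chip of cost $ET$ compute $F$, and let $0<\delta<1$. There is a matrix $A$ with $\|A_i-J(F)_i\|^2\le\delta$ for every row $i$ and*
$$\operatorname{size}(A)\le C\delta^{-2}(\log n)^3\,ET .$$

A boundary crossed by $H$ bits of entropy reveals an appreciable amount about only $O(H)$ linear combinations of the inputs behind it. This is in the spirit of the entropy proof of Chang's inequality [16]. We discard the other combinations at every boundary of a quadtree. There are many boundaries, but the losses at one level are orthogonal, so each row pays only once per level. A suitable order of projections then enforces all the rank constraints at once.

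### 4.2 Neurons

Next we recover a neuron from an approximation to its correlations.

**Lemma 4.2.** *Let $y$ be one threshold neuron and let $0<\tau<1$. Suppose $\|a\|\le1$ and $\|a-\mathbb E[yx]\|\le\tau$. Put $L=\{j:|a_j|\ge\tau\}$. There are scalars $\lambda,\theta'$ and a vector $g$ supported on $L$, all of magnitude at most $\exp(C\tau^{-3})$, such that*
$$\Pr\big(y\cdot(\langle\lambda a+g,x\rangle-\theta')\ge1\big)\ge1-C\tau^{1/80}.$$

This is a variant of a structure theorem of O'Donnell and Servedio [19], and the proof uses Servedio's critical index [18]. We prove it because we need biased inputs and a margin. The exponent is not optimized.

### 4.3 Layout

**Fact 1** (Leiserson [20], Valiant [21]). *A planar graph with $k$ vertices and maximum degree four embeds in a grid of area $O(k\log^2k)$, with vertices at distinct grid points and edges along edge-disjoint paths.*

Combining this with the standard recursion for hierarchical matrices [5, 6] gives the chip.

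**Lemma 4.3.** *Let $b\ge\log_2n$, and let the entries of $A$ and $\theta$ have magnitude at most $2^b$. There is a chip with $T=1$ and at most $Cb^4\operatorname{size}(A)$ cores whose output $i$ equals $\operatorname{sign}(\langle A_i,x\rangle-\theta_i)$ whenever $|\langle A_i,x\rangle-\theta_i|\ge1$.*

The upper and lower bounds meet because the mesh is two-dimensional. A square whose boundary carries $r$ signals has area about $r^2$, which is enough to hold an $r\times r$ matrix.

## 5 Results for convolution

For convolution we can avoid the logarithmic losses. We write $\langle V,J\rangle=\sum_{i,j}V_{ij}J_{ij}$.

**Proposition 5.1.** *Suppose $n\le5M$, and let a chip with $ET\le\gamma Md$ compute $F$, where $0<\gamma\le1$ and $d\ge1$. Let $V$ be an $M\times N$ matrix with $|V_{ij}|\le d^{-1/2}$, and put $Y=\operatorname{tr}\big((VV^t)^2\big)/M$. Then*
$$\langle V,J(F)\rangle\le C\gamma^{1/10}(1+Y^{1/4})M .$$

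Let the input be a $\nu\times\nu\times m$ array with $\nu\ge2l$. A *bank* $K$ consists of $m$ kernels of dimension $l\times l\times m$ with entries in $\{-1,0,1\}$. Each kernel has $d=l^2m$ entries. Let $W(K)$ be the convolution matrix with stride 1 and no padding. It has $M=(\nu-l+1)^2m$ rows, so $n\le5M$. The standard algorithm performs $Md$ multiplications.

**Theorem 5.2.** *Every binary layer with matrix $W(K)$ has $\operatorname{cost}_0\le CMd$. Conversely, for each $\alpha\in(0,1]$ there are $\varepsilon,\gamma>0$, depending only on $\alpha,p,q$, with the following property. At most $2^{\alpha md}$ banks admit thresholds for which every neuron fires with probability in $[q,1-q]$ and $\operatorname{cost}_\varepsilon<\gamma Md$.*

The upper bound is the direct Toeplitz mapping, with core size proportional to $d$. A ternary symmetric kernel of [1] is a structured sign pattern multiplied by an arbitrary binary mask. Each choice of sign patterns therefore gives $2^{md}$ distinct banks. Taking $\alpha=1/2$, the direct mapping is optimal up to a constant, at such firing rates, for all but a fraction $2^{-md/2}$ of the masks. Fast transforms cannot improve on it, even if a small constant fraction of the outputs may be wrong.

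## 6 Conclusions

For one binary layer with independent inputs, hierarchical low rank is both necessary and sufficient for a small energy–delay product on a planar mesh, up to the losses in Theorem 3.1. This suggests hierarchical size as the quantity to constrain during training.

The results do not cover correlated inputs, and they do not give an efficient way to find the best tree. Theorem 4.1 applies to a whole deep network, but we prove a converse only for single layers.

## 7 Appendix

### 7.1 Transcripts

A *region* is a set $S$ of cores. Let $x_S$ be its inputs, let $\Pi_S$ list the values of the wires with exactly one end in $S$, and put $u_S=\mathbb E[x_S\mid\Pi_S]$. Entropy $H$ is measured in nats.

**Lemma 7.1.** *Partition the cores into regions, and let $\Pi$ list the values of all wires between different regions.*

*(a) Given $\Pi$, the blocks $x_S$ are independent and $\mathbb E[x_S\mid\Pi]=u_S$. Each output in $S$ is a function of $\Pi$ and $x_S$.*

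*(b) $\mathbb E\|\mathbb E[x\mid\Pi]\|^2\le CH(\Pi)$. In particular, $\mathbb E\|u_S\|^2\le CH(\Pi_S)$.*

*(c) Any $k$ wires that carry $e$ spikes in expectation have joint entropy at most $2\sqrt{ke}$.*

*Proof.* (a) This is the rectangle property of communication protocols. Let $X_S(\pi)$ be the set of $x_S$ for which $S$, when fed the incoming values listed in $\pi$, produces the outgoing values listed in $\pi$. By induction along the list of wires, $\Pi=\pi$ if and only if $x_S\in X_S(\pi)$ for all $S$. The set $X_S(\pi)$ depends only on the wires at the boundary of $S$. The claims follow.

(b) Pinsker's inequality gives $\mathbb E\big[\mathbb E[x_j\mid\Pi]^2\big]\le C\,I(x_j;\Pi)$. Independence of the inputs gives $\sum_jI(x_j;\Pi)\le H(\Pi)$. For the second claim, use the partition into $S$ and its complement.

(c) A bit with mean $t$ has entropy at most $2\sqrt t$. Sum over the wires and apply Cauchy–Schwarz. ∎

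### 7.2 Proof of Theorem 4.1

A balanced binary tree shows that every matrix has size at most $Cn^2$. We may therefore assume $ET\le n^2$.

*Step 1: the tree.* Choose $k_0=O(\log n)$ with $(k_0+1)2^{-k_0}\le n^{-3}$. Consider nested grids of squares of sides $2^k$, for $0\le k\le k_0$, with a common uniformly random shift. Let $e_k$ be the expected number of spikes on links cut by the grid of side $2^k$. Each link is cut with probability $2^{-k}$, so we can fix a shift with
$$\sum_k2^ke_k\le(k_0+1)E .$$
A square of side $2^k$ has at most $4\cdot2^kT$ boundary wires, and each cut link borders two squares. By Lemma 7.1(c), the squares of side $2^k$ satisfy
$$\sum_SH(\Pi_S)^2\le32\,T\,2^ke_k .$$

Keep only the squares that contain terminals. Merge the largest ones in pairs, for at most $\lceil\log_2n\rceil$ rounds, until one region remains. Since $e_{k_0}\le1/n$, the transcript of a merged region is nonzero with probability at most $1/n$. It takes at most $2^N$ values, so its entropy is at most 2.

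We obtain $D=O(\log n)$ nested levels of regions. Number them from the coarsest, level 1, to the single cores, level $D$. Treating these regions as nodes, and using $E\ge n$, we have
$$\sum_vH(\Pi_v)^2\le C\,ET\log n. \tag{1}$$
At each level, the remaining cores form one extra region with no terminals.

*Step 2: two projections per level.* Put $\eta=\delta/(2D)$. For a region $S$, let $U_S$ be the span of the eigenvectors of $\mathbb E[u_Su_S^t]$ with eigenvalue greater than $\eta$. Since $\Pi_{\bar v}=\Pi_v$, Lemma 7.1(b) gives
$$\dim U_v+\dim U_{\bar v}\le CH(\Pi_v)/\eta. \tag{2}$$

Fix an output $i$ and a level $k$, and let $v$ be the node of that level containing $i$. Define two orthogonal projections of $\mathbb R^N$, both equal to the identity on the coordinates in $v$:

- $P_{k,i}$ projects the coordinates in each other node $w$ of level $k$ onto $U_w$.
- $Q_{k,i}$ projects the coordinates in $\bar v$ onto $U_{\bar v}$.

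Write $J_i=J(F)_i$. We claim that
$$\|J_i-P_{k,i}J_i\|^2\le\eta,\qquad\|J_i-Q_{k,i}J_i\|^2\le\eta. \tag{3}$$
Let $a$ be a unit vector in the kernel of $P_{k,i}$. Then $a_v=0$ and $a_w\perp U_w$ for $w\ne v$. With $\Pi$ the transcript of level $k$,
$$\langle J_i,a\rangle^2\overset{(a)}{=}\Big(\mathbb E\Big[F_i\sum_{w\ne v}\langle a_w,u_w\rangle\Big]\Big)^2\le\mathbb E\Big(\sum_{w\ne v}\langle a_w,u_w\rangle\Big)^2\overset{(b)}{=}\sum_{w\ne v}\mathbb E\langle a_w,u_w\rangle^2\overset{(c)}{\le}\eta .$$
Here $(a)$ holds because $F_i$ and $x_w$ are independent given $\Pi$. For $(b)$, conditional independence gives $\mathbb E[u_wu_{w'}^t]=\mathbb E[x_wx_{w'}^t]=0$ when $w\ne w'$. Step $(c)$ is the definition of $U_w$. This proves the first bound in (3). The second is the same argument for the partition $\{v,\bar v\}$.

*Step 3: the matrix.* Define
$$A_i=P_{D,i}\cdots P_{1,i}\;Q_{1,i}\cdots Q_{D,i}\,J_i .$$
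For any orthogonal projection $P$ and any vector $z$,
$$\|J_i-Pz\|^2=\|J_i-PJ_i\|^2+\|P(J_i-z)\|^2\le\|J_i-PJ_i\|^2+\|J_i-z\|^2 .$$
Iterating, as in Sen's union bound for projections [17], gives $\|A_i-J_i\|^2\le2D\eta=\delta$.

*Step 4: the ranks.* Fix a node $v$ of level $k$.

Suppose $i\in v$. Just after $Q_{k,i}$ is applied, the part of the vector outside $v$ lies in $U_{\bar v}$. The later operators are $Q_{j,i}$ with $j<k$, and all the $P_{j,i}$. Each is block diagonal with respect to $v$ and $\bar v$, and its block on $\bar v$ is the same for all $i\in v$. So the rows of $A[v,\bar v]$ lie in a single linear image of $U_{\bar v}$.

Suppose $i\notin v$. Just after $P_{k,i}$ is applied, the part of the vector inside $v$ lies in $U_v$. Each later operator $P_{j,i}$, $j>k$, is block diagonal, and its block on $v$ is the same for all $i\notin v$. So the rows of $A[\bar v,v]$ lie in a single linear image of $U_v$.

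By (2), $r_v(A)\le CH(\Pi_v)/\eta$. By (1), these nodes contribute at most $C\delta^{-2}(\log n)^3ET$ to the size.

Complete the tree with a balanced binary tree on the terminals of each core. As $r_v\le|v|$ and a core has at most $T$ terminals, the new nodes contribute at most $CnT\le CET$. Finally, suppress nodes with one child, which only removes terms. ∎

### 7.3 Proof of Lemma 4.2

We first record standard facts about neurons with small weights.

**Lemma 7.2.** *Let $\|w\|=1$ and $\max_j|w_j|\le\beta\le1$. Put $Z=\langle w,x\rangle$, $y=\operatorname{sign}(Z-t)$ and $\kappa=\mathbb E[yZ]$. Let $(\tilde Z,\tilde y)$ be an independent copy of $(Z,y)$.*

*(a) $\Pr(Z\in I)\le C(|I|+\beta)$ for every interval $I$.*

*(b) $\|\mathbb E[yx]-\kappa w\|\le C\beta^{1/5}$.*

*(c) $\kappa\ge0$ and $\Pr(y\ne\tilde y)\le C(\sqrt\kappa+\beta)$.*

*Proof.* Part (a) follows from the Berry–Esseen theorem.

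For (b), let $s=\beta^{2/5}$. Choose a smooth $\psi$ with $|\psi|\le1$ and $|\psi''|\le C/s^2$ that equals $\operatorname{sign}(\cdot-t)$ outside $[t-s,t+s]$. Taylor expansion in $x_j$ gives
$$\mathbb E[\psi(Z)x_j]=w_j\,\mathbb E\psi'(Z)+O(w_j^2/s^2).$$
So $\mathbb E[\psi(Z)x]$ is within $C\beta/s^2$ of the line through $w$. By Bessel's inequality and (a), it is within $C\sqrt s$ of $\mathbb E[yx]$. The point of that line nearest to $\mathbb E[yx]$ is $\kappa w$.

For (c), we have
$$\kappa=\tfrac12\mathbb E[(y-\tilde y)(Z-\tilde Z)]=\mathbb E\big[|Z-\tilde Z|\,\mathbf 1_{y\ne\tilde y}\big]. \tag{4}$$
By (a), $\Pr(y\ne\tilde y)\le\kappa/s+C(s+\beta)$ for every $s>0$. Optimize over $s$. ∎

Now let $y=\operatorname{sign}(\langle w,x\rangle-\theta)$ be as in Lemma 4.2. We may assume that $\tau$ is small. Put
$$\beta=\tau^{1/4},\qquad k_1=\lceil\beta^{-3}\rceil,\qquad s=\beta^{1/20}=\tau^{1/80}.$$

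For a set $R$ of inputs, let $\Delta(R)$ be the probability that resampling $x_R$ changes $y$. The function $\Delta$ is subadditive. By averaging, $x_R$ can be *frozen* to constants so that $y$ changes with probability at most $\Delta(R)$.

Since $y$ is monotone or antitone in each input, flipping $x_j$ changes $y$ with probability $|\mathbb E[yx_j]|/(2\sqrt{p(1-p)})$. For $j\notin L$ we have $|\mathbb E[yx_j]|\le2\tau$, so this probability is at most $C\tau$. Hence any set of at most $k_1$ inputs outside $L$ has $\Delta\le C\beta$.

List the inputs outside $L$ with nonzero weight as $1,2,\dots$, in decreasing order of $|w_j|$. Put $\sigma_k^2=\sum_{j>k}w_j^2$, where the sum is over this list.

*Case 1: the list has at most $k_1$ entries.* Freeze all of them, with error at most $C\beta$.

*Case 2: the list is longer, and $|w_{k+1}|>\beta\sigma_k$ for all $0\le k<k_1$.* Then
$$\sigma_{k_1}^2\le(1-\beta^2)^{k_1}\sigma_0^2\le e^{-1/\beta}\beta^{-2}w_1^2\le C\beta w_1^2 .$$
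Resample the listed inputs beyond $k_1$. By Chebyshev's inequality, $\langle w,x\rangle$ moves by less than $|w_1|$ except with probability $C\beta$. If such a move changes $y$, then both sums are within $|w_1|$ of $\theta$. Flipping $x_1$ shifts both sums by the same amount, of magnitude at least $2|w_1|$, so it changes the output in one of the two samples. That event has probability at most $C\tau$. So again the whole list can be frozen, with error at most $C\beta$.

*Case 3: the list is longer, and $|w_{k+1}|\le\beta\sigma_k$ for some $k<k_1$.* Let $R$ be the listed inputs beyond $k$, and scale $w,\theta$ so that $\sigma_k=1$. Put $Z=\langle w_R,x_R\rangle$ and $\kappa=\mathbb E[yZ]$. Apply Lemma 7.2 conditionally on the inputs outside $R$, and average. With restricted vectors extended by zero, this gives
$$\Delta(R)\le C(\sqrt\kappa+\beta),\qquad\|a_{\bar L}-\kappa w_R\|\le\tau+2\tau\sqrt{k_1}+C\beta^{1/5}\le Cs^4 .$$

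If $\kappa\le s^2$, freeze the whole list, with error at most $Cs$.

Otherwise freeze only the inputs $1,\dots,k$. Then $y=\operatorname{sign}(h(x_L)+Z)$ except with probability $C\beta$, for an affine function $h$. Put $Z'=\langle a_{\bar L},x\rangle/\kappa$, so that $\mathbb E(Z'-Z)^2\le Cs^4$. By Chebyshev's inequality and Lemma 7.2(a), except with probability $Cs$ we have $|Z'-Z|\le s$, $|Z'|\le1/s$ and $|h(x_L)+Z|>2s$. Thus, except with probability $Cs$,
$$y\cdot(h(x_L)+Z')>s\quad\text{and}\quad|Z'|\le1/s. \tag{5}$$

*Bounding the coefficients.* If the whole list was frozen, set $Z'=0$. In that case $y=\operatorname{sign}h(x_L)$ except with probability $Cs$, again for an affine $h$.

Label each point $(x_L,z)$, where $z\in s\mathbb Z$ and $|z|\le2/s$, by $\operatorname{sign}(h(x_L)+z)$. This finite set is linearly separable. So the system "label times $\ell(x_L,z)$ is at least 1" has an affine solution $\ell$. Use the spike bits and $z/s$ as coordinates. The system then has at most $\tau^{-2}+2$ unknowns and integer coefficients of magnitude at most $2s^{-2}$. By Cramer's rule it has a solution of magnitude at most $\exp(C\tau^{-3})$.

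Under (5), the grid points on both sides of $Z'$ have label $y$, so $y\,\ell(x_L,Z')\ge1$ by convexity. When the whole list was frozen, $Z'=0$ is itself a grid point. Finally, $\ell(x_L,Z')$ has the form $\langle\lambda a+g,x\rangle-\theta'$ with the required bounds. ∎

### 7.4 Proof of Lemma 4.3

Fix an optimal tree for $A$. Let the columns of $X_v$ be an orthonormal basis of the row space of $A[\bar v,v]$. Let the columns of $Y_v$ be one of the column space of $A[v,\bar v]$. Define messages
$$f_v=X_v^tx_v,\qquad g_v=Y_v^tA[v,\bar v]x_{\bar v},$$
of total length $r_v$. For a child $w$ of $v$, the restriction to $w$ of a row of $A[\bar v,v]$ is a row of $A[\bar w,w]$. Hence
$$f_v=\sum_{w\text{ child of }v}(X_v|_w)^tX_wf_w,\qquad g_w=Y_w^t\Big((Y_vg_v)|_w+\sum_{w'\text{ sibling of }w}A[w,w']X_{w'}f_{w'}\Big).$$
At an output leaf $i$ we have $Y_ig_i=\langle A_i,x\rangle$.

The coefficient matrices have norm at most 1, except for those between siblings, which have norm at most $n2^b$. Any two messages are joined by at most one directed path, and that path has at most one sibling step. So fixed-point arithmetic with $O(b)$ bits computes every $\langle A_i,x\rangle-\theta_i$ to within $1/2$.

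Let $R_v$ be the sum of the ranks at $v$ and at its children. The work at $v$ is a linear map with at most $R_v$ words entering and leaving. Draw it as an array of at most $R_v^2$ multiply–add cells, each with $O(b^2)$ gates and crossings. Reordering the wires at the edge of the array takes $O(R_v^2b^2)$ further crossings. Each leaf needs $O(b^2)$ more elements to encode its input or compare with its threshold.

A tree is planar, so the whole drawing has $k=O(b^2\operatorname{size}(A))$ gates, branch points and crossings. Make each of them a vertex and apply Fact 1. Since $\log k=O(b)$, the lemma follows. ∎

### 7.5 Proofs of Theorem 3.1 and Corollary 3.2

*Part 1.* If $F$ has error at most $\varepsilon$, Bessel's inequality gives
$$\|J(F)-J(y)\|_F^2\le\sum_i\mathbb E(F_i-y_i)^2\le4\varepsilon M. \tag{6}$$
Apply Theorem 4.1 with $\delta=\varepsilon$ and use the triangle inequality.

*Part 2.* Let $A$ attain $\operatorname{size}_\varepsilon(J)$. Scale any row of norm greater than 1 down to norm 1. This changes no rank and does not increase the distance to $J$.

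Put $\tau=\varepsilon^{1/4}$. All but $\sqrt\varepsilon M$ rows satisfy $\|A_i-J_i\|\le\tau$. Replace each of these by the row $\lambda_iA_i+g_i$ from Lemma 4.2, and replace the other rows by zero. Call the result $A'$.

Consider a block of $A$ of rank $r$, and let $P$ be the projection onto its row space. Its rows have norm at most 1, so its entries satisfy $A_{ij}^2\le P_{jj}$. Since $\operatorname{tr}P=r$, at most $r/\tau^2$ of its columns contain an entry of magnitude at least $\tau$. Within the block, the corrections $g_i$ are supported on these columns. Therefore
$$r_v(A')\le(1+\tau^{-2})\,r_v(A)\quad\text{for every }v,$$
and $\operatorname{size}(A')\le4\tau^{-4}\operatorname{size}(A)$.

Apply Lemma 4.3 with $b=O(\log n+\tau^{-3})$. The chip has at most $C\tau^{-16}(\log n)^4\operatorname{size}(A)$ cores and error at most $\sqrt\varepsilon+C\tau^{1/80}$. This proves the theorem with $c=1/320$. ∎

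*The corollary.* The first statement combines the two parts of the theorem.

For the second, let row $W_i$ have $d_i$ nonzero entries. Put $w_i=W_i/\sqrt{d_i}$ and $Z_i=\langle w_i,x\rangle$. By symmetry, $J(y)_i=\kappa_iw_i$ with $\kappa_i=\mathbb E[y_iZ_i]$. A sum of $d_i$ random signs has atoms of mass at most $d_i^{-1/2}$. So for every integer $k$ and every $s>0$,
$$\Pr\big(0<|Z_i-k/\sqrt{d_i}|\le s\big)\le2s. \tag{7}$$
By (4) and (7), $\kappa_i\ge s(q-2s)$ for all $s>0$, so $\kappa_i\ge q^2/8$. Without changing $y_i$, take $\theta_i$ to be an integer of parity opposite to $d_i$, and put $t_i=\theta_i/\sqrt{d_i}$.

Apply Theorem 4.1 with $\delta=\varepsilon^2$ to obtain $A$. Let $\varepsilon_i=\Pr(F_i\ne y_i)$ and $\mu=\sqrt{\ln(1/\varepsilon)}$. For a unit vector $a$, Hoeffding's inequality gives $\Pr(|\langle a,x\rangle|>2\mu)\le2\varepsilon^2$. Split $\mathbb E[(F_i-y_i)\langle a,x\rangle]$ according to this event, and use Cauchy–Schwarz on it. This yields
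$$\omega_i:=\|A_i-\kappa_iw_i\|\le4\mu\varepsilon_i+4\varepsilon .$$
By Hoeffding's inequality and (7),
$$y_i\big(\langle A_i,x\rangle-\kappa_it_i\big)\ge\kappa_i|Z_i-t_i|-|\langle A_i-\kappa_iw_i,x\rangle|\ge\varepsilon$$
except with probability $2\varepsilon^2+2(2\mu\omega_i+\varepsilon)/\kappa_i$. The average of these probabilities is at most $C\varepsilon\log(1/\varepsilon)$. Apply Lemma 4.3 to $A/\varepsilon$, with $b=O(\log(n/\varepsilon))$. ∎

### 7.6 Proof of Proposition 5.1

Put $s=\gamma^{1/5}d$. Since $E\ge M$, we have $T\le\gamma d\le s$. Give a link that carries $e$ expected spikes the weight $h=2\sqrt{Te}$. This bounds the entropy of the link, and $\|h\|_2^2\le4ET$.

*Step 1: a partition.* We use Euclidean-norm separators [22], found by a concentric-cut argument as in [23]. Suppose a region $S$ has $k>32s$ terminals. Take a smallest square containing at least $k/32$ of them. Its side $a$ is at least 2, because a core holds at most $s$ terminals.

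Each of the $a$ concentric squares of sides $a,a+2,\dots,3a-2$ is covered by 16 squares of side $a-1$. Each therefore contains between $k/32$ and $k/2$ terminals of $S$. Their boundaries are disjoint and have at most $12a^2$ links in all. Let $h_S$ be the restriction of $h$ to links inside $S$. By Cauchy–Schwarz, one of these boundaries has $h_S$-weight at most $\sqrt{12}\,\|h_S\|_2$. Split $S$ along it. Starting from the whole mesh, repeat until every region has at most $32s$ terminals.

Consider the regions that were split and had between $2^js$ and $2^{j+1}s$ terminals. Each part of a split keeps at most $31/32$ of the terminals, so every terminal and every link lies in $O(1)$ of these regions. There are thus $O(n/(2^js))$ of them, and by Cauchy–Schwarz their cuts weigh at most $C\sqrt{n/(2^js)}\,\|h\|_2$ in total. Summing over $j$, the transcript $\Pi$ of the final partition satisfies
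$$H(\Pi)\le C\sqrt{nET/s}\le C\gamma^{2/5}M .$$

*Step 2: the correlation.* Put $u=\mathbb E[x\mid\Pi]$ and $G=\mathbb E[Fu^t]$. Since $G=\mathbb E\big[\mathbb E[F\mid\Pi]\,x^t\big]$, its rows have norm at most 1. By Lemma 7.1(a), $G_{ij}=J(F)_{ij}$ unless $i$ and $j$ share a region. Hence
$$\langle V,J(F)-G\rangle\le2M\sqrt{32s/d}\le C\gamma^{1/10}M .$$

Write $\|\cdot\|_{(r)}$ for the Schatten $r$-norm. Lemma 7.1(b) gives
$$\|G\|_{(1)}\le\mathbb E\big[\|F\|\,\|u\|\big]\le C\sqrt{MH(\Pi)}\le C\gamma^{1/5}M .$$
Also $\|G\|_{(2)}\le\sqrt M$ and $\|V\|_{(4)}=(YM)^{1/4}$. By Hölder's inequality,
$$\langle V,G\rangle\le\|V\|_{(4)}\|G\|_{(1)}^{1/2}\|G\|_{(2)}^{1/2}\le C\gamma^{1/10}Y^{1/4}M .$$
Adding the two bounds completes the proof. ∎

### 7.7 Proof of Theorem 5.2

*Upper bound.* Cut the image into $l\times l$ tiles, and place the terminals of each tile on one core. Each input is needed by at most three other cores, each within two hops. So $T=O(d)$ and $E=O(M)$.

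*Lower bound.* Let $\gamma\le1$, and let $\mathcal K$ be the set of banks counted in the theorem. Fix $K\in\mathcal K$, with its layer $y$ and a chip $F$ of error at most $\varepsilon$ and cost at most $\gamma Md$. Since $ET\ge M$, we have $d\ge1/\gamma$.

Let row $i$ of $W(K)$ have $d_i$ nonzero entries. If $d_i$ exceeds a large enough constant, apply Lemma 7.2 with $\beta=d_i^{-1/2}$. Part (c) and the firing condition give $\kappa_i\ge1/C$, and we set $\lambda_i=\sqrt{d_i/d}/\kappa_i$. Otherwise set $\lambda_i=0$. In both cases $0\le\lambda_i\le C$ and, using part (b) in the first case,
$$\big\|\lambda_iJ(y)_i-W(K)_i/\sqrt d\big\|\le Cd^{-1/10}\le C\gamma^{1/10}.$$
With $\Lambda=\operatorname{diag}(\lambda_i)$, inequality (6) gives
$$\big\|\Lambda J(F)-W(K)/\sqrt d\big\|_F\le C(\sqrt\varepsilon+\gamma^{1/10})\sqrt M. \tag{8}$$

Let $\xi$ be any bank with entries $\pm1$, and put $V=W(\xi)/\sqrt d$ and $Y(\xi)=\operatorname{tr}\big((VV^t)^2\big)/M$. The rows of $V$ are unit vectors, and
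$$\big\langle V,W(K)/\sqrt d\big\rangle=\frac{M}{md}\langle\xi,K\rangle .$$
Combine (8) with Proposition 5.1, applied to $\Lambda V/C$. For every $K\in\mathcal K$ and every $\xi$,
$$\frac{\langle\xi,K\rangle}{md}\le C\Big(\sqrt\varepsilon+\gamma^{1/10}\big(1+Y(\xi)^{1/4}\big)\Big).$$

Now let $\xi$ be uniformly random. For $i\ne i'$, the quantity $d\langle V_i,V_{i'}\rangle$ is a sum of at most $d$ products of two different entries of $\xi$. No pair of entries occurs twice, since a nonzero shift of $\mathbb Z^2$ cannot swap two positions. Thus $\mathbb E\langle V_i,V_{i'}\rangle^2\le1/d$. Each row overlaps at most $(2l-1)^2m\le4d$ rows, so $\mathbb EY\le5$. If $\mathcal K$ is nonempty, it follows that
$$\mathbb E_\xi\max_{K\in\mathcal K}\langle\xi,K\rangle\le C(\sqrt\varepsilon+\gamma^{1/10})\,md. \tag{9}$$

Suppose $|\mathcal K|>2^{\alpha md}$. A bank is determined by its positive and negative supports, so one of these two set families has more than $2^{\alpha md/2}$ members. Say it is the positive one; the other case is symmetric. By the Sauer–Shelah lemma, this family shatters a set $I$ of at least $\alpha'md$ positions, where $\alpha'>0$ depends only on $\alpha$.

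For each $\xi$, choose $K\in\mathcal K$, depending only on $\xi|_I$, such that for $j\in I$ we have $K_j=1$ exactly when $\xi_j=1$. Then $\mathbb E[\xi_jK_j]\ge1/2$ for $j\in I$, and $\mathbb E[\xi_jK_j]=0$ for $j\notin I$. So the left side of (9) is at least $\alpha'md/2$. This is a contradiction when $\varepsilon$ and $\gamma$ are small enough. ∎
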